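# Partial Identifiability in Reward Learning from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Different reward functions can generate exactly the same data, so there are limits to what any reward learning algorithm can recover. Skalse et al. (2023) determined these limits for the standard data sources. Their central theorem says that a Boltzmann-rational or maximum causal entropy policy identifies the reward up to potential shaping and $S'$-redistribution, and no further. We prove this theorem by one chain of equivalences, which covers both directions and both kinds of policy. The proof needs no advantage function, canonical reward or formula for recovering a reward from a policy. We then give short, self-contained proofs of the other ten theorems in their catalogue.

## 1. Introduction

When a reward function is too hard to write down, it can be learnt from demonstrations or comparisons. Even unlimited data will usually leave many candidates. To judge whether this matters, one needs to know exactly which rewards a data source fails to tell apart.

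Skalse et al. (2023), cited below as [S], answer this question in a catalogue of eleven theorems. We regard their Theorem 3.3, on the two standard models of a noisy demonstrator, as the main one. Since [S] present the catalogue as a whole as their contribution, we also prove the other ten.

Our starting point is that a reward is easy to compute from its $Q$-function. Write the Bellman equation as $B(Q)=\bar R$, where $\bar R$ is the expected one-step reward. Subtracting a state function $\Phi$ from $Q$ changes $B(Q)$ by a potential shaping term. These subtractions are also exactly the changes that a softmax cannot detect. So for two rewards with softmax policies $\pi_1$ and $\pi_2$,

$$
\pi_1=\pi_2
\iff \exists\Phi:\ Q_2=Q_1-\Phi
\iff \exists\Phi:\ \bar R_2=B(Q_1-\Phi)=\bar R_1+\gamma\,\mathbb E\Phi(S')-\Phi .
$$

This is the whole argument, and Appendix B checks each step. Section 2 sets up the identity, Section 3 states the catalogue, and Section 4 identifies the Bellman equations for which the theorem holds.

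### 1.1 Related Work

The proof in [S] passes through eight numbered statements: Theorem 3.1, Lemmas B.1, B.2, C.1, C.2 and C.5, and Theorems C.3 and C.4. It handles Boltzmann-rational policies by reconstructing a base policy and its advantage function. It handles maximum causal entropy (MCE) policies by a separate calculation in each direction. Skalse and Abate (2024) keep this division.

The MCE case has a longer history, beginning in dynamic discrete choice (Hotz and Miller, 1993; Magnac and Thesmar, 2002). Cao et al. (2021) write down the compatible rewards and verify them by two applications of Jensen's inequality. Rolland et al. (2022) treat other regularisers, and Schlaginhaufen and Kamgarpour (2026) treat Borel spaces. Kang (2026) surveys the area.

The shortest earlier route that we know has three steps:

1. Check that shaping shifts the Bellman fixed point, and so preserves the policy.
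2. Shape each reward by its own value function to obtain a canonical reward.
3. Express the canonical reward in terms of the policy.

For MCE policies the canonical reward is $\beta^{-1}\log\pi$, as in van der Laan et al. (2025, 2026). For Boltzmann-rational policies it is the optimal advantage (see also Baroncini et al., 2026), and step 3 needs a different formula. Our proof reads step 1 as an equivalence. This removes steps 2 and 3, and with them the distinction between the two models.

The ingredients are known. The shift calculation is that of Ng et al. (1999), and [S, Theorem C.4] runs it backwards for the soft $Q$-function. Piot et al. (2017) and Garg et al. (2021) parametrise rewards through an inverse Bellman map. Littman and Szepesvári (1996) study Bellman equations with general backups. Lemma 2.2(b) below is essentially in [S, Lemma B.3] and Jenner et al. (2022). Our contribution is the shorter derivation from these ingredients.

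### 1.2 Preliminaries

We use the setting of [S]. Fix finite sets of states $\mathcal S$ and actions $\mathcal A$, dynamics $\tau$, an initial distribution $\mu_0$, a discount $\gamma\in(0,1)$ and an inverse temperature $\beta>0$. A *reward* is a function $R:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R$. Some absorbing states, possibly none, are designated *terminal*, and every reward has $R(s,a,s)=0$ at these states.

We write $\mathbb E$ for expectation over $S'\sim\tau(s,a)$, and put $\bar R(s,a)=\mathbb E R(s,a,S')$. Subscripts $1$ and $2$ mark objects computed from rewards $R_1$ and $R_2$.

A transition $(s,a,s')$ is *possible* if $\tau(s'\mid s,a)>0$. A *trajectory* $\xi=(s_0,a_0,s_1,\dots)$ is an infinite path, and a *fragment* is a finite path, possibly of length zero. A path is *possible* if all its transitions are, and *initial* if $\mu_0(s_0)>0$. The states and transitions on possible initial trajectories are *reachable*. The *return* of a path is $G=\sum_t\gamma^tR(s_t,a_t,s_{t+1})$.

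The $Q$-function $Q_\pi$ of a fixed policy, the optimal $Q$-function $Q_\star$ and the soft $Q$-function $Q^{\mathrm H}_\beta$ are the unique solutions of

$$
Q(s,a)=\bar R(s,a)+\gamma\,\mathbb E\,m_{S'}\big(Q(S',\cdot)\big), \tag{1}
$$

where the *backup* $m_s(q)$ is, respectively,

$$
\sum_a\pi(a\mid s)q(a),\qquad \max_a q(a),\qquad \frac1\beta\log\sum_a e^{\beta q(a)} .
$$

For $Q_\pi$ and $Q_\star$ these are the usual Bellman equations (Puterman, 1994, Chapter 6). For $Q^{\mathrm H}_\beta$, equation (1) serves as the definition. Appendix B recalls why the solutions exist and are unique. All three backups satisfy

$$
m_s(q+c)=m_s(q)+c\qquad\text{for every constant }c. \tag{2}
$$

The *softmax policy* of $Q$ is $\pi(a\mid s)\propto e^{\beta Q(s,a)}$. The *MCE policy* is the softmax policy of $Q^{\mathrm H}_\beta$, and the *Boltzmann-rational policy* is that of $Q_\star$. ([S] write the latter using $Q_\star-V_\star$, but $V_\star(s)$ cancels.)

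Let $\mathcal O_R(s)=\arg\max_aQ_\star(s,a)$. As in the proofs of [S], a policy is *optimal* if it is supported on $\mathcal O_R(s)$ at every state. A *maximally supportive* optimal policy has support exactly $\mathcal O_R(s)$, with probabilities chosen by a fixed rule from $s$ and this set.

## 2. The Framework

### 2.1 Reward Transformations

For $\Phi:\mathcal S\to\mathbb R$, write

$$R^\Phi(s,a,s')=R(s,a,s')+\gamma\Phi(s')-\Phi(s).$$

We call $\Phi$ a *potential* if it vanishes at terminal states. A potential is *$k$-initial* if it equals $k$ on the support of $\mu_0$.

**Definition 2.1** (Ng et al., 1999; [S]). The reward $R_2$ arises from $R_1$ by:

- *($k$-initial) potential shaping*, if $R_2=R_1^\Phi$ for a ($k$-initial) potential $\Phi$;
- *$S'$-redistribution*, if $\bar R_2=\bar R_1$;
- a *mask* of a set of transitions, if $R_2=R_1$ outside that set;
- *positive scaling*, if $R_2=cR_1$ for some $c>0$;
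- a *zero-preserving monotonic transformation*, if the two rewards order all transitions identically and have the same zeros;
- a *general optimality-preserving transformation* with nonempty action sets $\mathcal O(s)$, if some $\Psi:\mathcal S\to\mathbb R$ satisfies $\bar R_2(s,a)+\gamma\mathbb E\Psi(S')\le\Psi(s)$ for all $s,a$, with equality exactly when $a\in\mathcal O(s)$. We drop the word "general" when $\mathcal O=\mathcal O_{R_1}$.

An object *determines $R$ up to* a list of transformations if two rewards yield the same object exactly when a finite sequence of the listed transformations takes one to the other.

### 2.2 The Inverse Bellman Map

Solving (1) for the reward gives an explicit map

$$
B(Q)(s,a)=Q(s,a)-\gamma\,\mathbb E\,m_{S'}\big(Q(S',\cdot)\big).
$$

This map turns shifts into shaping, which gives the following lemma. When a state function is applied to a pair $(s,a)$ or to a trajectory, it is evaluated at the first state.

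**Lemma 2.2.** *Let $\Phi:\mathcal S\to\mathbb R$ be any function.*

*(a) For each of the three $Q$-functions, $Q_2=Q_1-\Phi$ if and only if $\bar R_2=\overline{R_1^\Phi}$.*

*(b) $G_2=G_1-\Phi$ on possible trajectories if and only if $R_2=R_1^\Phi$ on possible transitions.*

*In either part, the equivalent conditions force $\Phi$ to be a potential.*

The lemma lets us study a data source by asking only what it reveals about $Q$ or $G$.

## 3. Invariances of the Standard Data Sources

The results in this section are due to [S]. Appendix A matches them to the original numbering. The main theorem is proved in Appendix B and the others in Appendix C.

### 3.1 Invariances of Policies

**Theorem 3.1 (Main theorem).** *Each of the Boltzmann-rational policy and the MCE policy determines $R$ up to potential shaping and $S'$-redistribution.*

The dynamics are arbitrary, rewards may depend on the successor state, and terminal and unreachable states are allowed.

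A softmax policy reveals its $Q$-function up to a shift in each state. The next result covers the cases where we see all of $Q$, or only its maximisers.

**Theorem 3.2.**

*(a) Each of $Q_\pi$, $Q_\star$ and $Q^{\mathrm H}_\beta$ determines $R$ up to $S'$-redistribution.*

*(b) The set of optimal policies determines $R$ up to optimality-preserving transformations. So does a maximally supportive optimal policy.*

### 3.2 Invariances of Trajectories

Demonstrations started from $\mu_0$ reveal a policy only at the states it visits.

**Theorem 3.3.**

*(a) The trajectory distribution of either policy in Theorem 3.1 determines $R$ up to potential shaping, $S'$-redistribution and masks of unreachable transitions.*

*(b) The trajectory distribution of a maximally supportive optimal policy determines $R$ up to the general optimality-preserving transformations whose $\mathcal O$ agrees with $\mathcal O_R$ at the visited states.*

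### 3.3 Invariances of Trajectory Evaluation

A *Boltzmann comparison* prefers a path $x$ to a path $y$ with log-odds $\beta(G(x)-G(y))$. The *noiseless order* ranks paths by return. The *lottery order* ranks distributions over paths by expected return.

**Theorem 3.4.** *On possible initial trajectories:*

*(a) the return determines $R$ up to $0$-initial potential shaping and masks of unreachable transitions;*

*(b) Boltzmann comparisons determine $R$ up to $k$-initial potential shaping, with $k$ arbitrary, and masks of unreachable transitions;*

*(c) the lottery order determines $R$ up to positive scaling and the transformations in (b);*

*(d) the transformations in (c) preserve the noiseless order.*

Fragments behave differently, because a single transition can be compared with an empty path.

**Theorem 3.5.** *On possible fragments:*

*(a) Boltzmann comparisons determine $R$ up to masks of impossible transitions;*

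*(b) such masks and positive scaling preserve the noiseless order, while any two rewards with the same noiseless order are related by such masks and a zero-preserving monotonic transformation. Each of these two bounds is attained in some MDP.*

## 4. Additional Results

Our proof suggests that Theorem 3.1 depends only on property (2). To make this precise, use an arbitrary function $m:\mathbb R^{\mathcal A}\to\mathbb R$ as the backup in every state. Equation (1) may then have several solutions, or none. Say that $R$ *explains* $\pi$ if $\pi$ is the softmax policy of some solution.

**Proposition 4.1.** *Let $|\mathcal A|\ge2$. The following are equivalent.*

*(i) The backup $m$ satisfies (2).*

*(ii) For all $\mathcal S$ and $\tau$, with no states designated terminal, the rewards that explain any given full-support policy form exactly one class under potential shaping and $S'$-redistribution.*

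The proof is in Appendix D. The proposition applies, for example, to the softmax-weighted average of $q$, whose Bellman equation can have several solutions (Asadi and Littman, 2017). Balakrishnan et al. (2020) noted the invariance under shaping for that backup.

## 5. Discussion

### 5.1 Limitations and Future Work

For MCE policies alone, the earlier proofs are already short, and we save only a few lines. The larger gain is for the full theorem, where the second model now needs no additional argument. Our proofs for optimal policies and for fragments condense those of [S] and use the same ideas.

As in [S], Theorem 3.4(d) is only a bound, and an exact description would be useful. Figure 3 of [S] and a remark in their appendix assert that the noiseless order of fragments determines that of trajectories. This assertion, which is not one of the eleven theorems, is false. Take one action, $\gamma=\frac12$ and two initial states. The first loops with reward $1$, and the second moves to a terminal state with reward $t$. The values $t=2$ and $t=3$ give the same order on fragments, but the two initial trajectories tie only when $t=2$.

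### 5.2 Conclusion and Implications

A softmax loses one constant per state, and the Bellman equation turns those constants into a potential. This explains why the two demonstrator models have the same ambiguity. To extend the result to another softmax demonstrator, it is enough to check (2) for its backup.

## References

Asadi, K. and Littman, M. L. (2017). An alternative softmax operator for reinforcement learning. *ICML*.

Balakrishnan, S., Nguyen, Q. P., Low, B. K. H. and Soh, H. (2020). Efficient exploration of reward functions in inverse reinforcement learning via Bayesian optimization. arXiv:2011.08541.

Baroncini, S., Gharesifard, B. and Notarstefano, G. (2026). On reward-balancing methods for reinforcement learning. arXiv:2604.20433.

Cao, H., Cohen, S. N. and Szpruch, Ł. (2021). Identifiability in inverse reinforcement learning. *NeurIPS*. arXiv:2106.03498.

Garg, D., Chakraborty, S., Cundy, C., Song, J. and Ermon, S. (2021). IQ-Learn: Inverse soft-Q learning for imitation. *NeurIPS*.

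Hotz, V. J. and Miller, R. A. (1993). Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies* 60(3).

Jenner, E., van Hoof, H. and Gleave, A. (2022). Calculus on MDPs: Potential shaping as a gradient. arXiv:2208.09570.

Kang, E. H. (2026). A lecture note on offline RL and IRL, Part II. arXiv:2605.30843.

Littman, M. L. and Szepesvári, C. (1996). A generalized reinforcement-learning model: Convergence and applications. *ICML*.

Magnac, T. and Thesmar, D. (2002). Identifying dynamic discrete decision processes. *Econometrica* 70(2).

Ng, A. Y., Harada, D. and Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*.

Piot, B., Geist, M. and Pietquin, O. (2017). Bridging the gap between imitation learning and inverse reinforcement learning. *IEEE Transactions on Neural Networks and Learning Systems* 28(8), 1814–1826.

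Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Rolland, P., Viano, L., Schürhoff, N., Nikolov, B. and Cevher, V. (2022). Identifiability and generalizability from multiple experts in inverse reinforcement learning. arXiv:2209.10974.

Schlaginhaufen, A. and Kamgarpour, M. (2026). Fast rates for inverse reinforcement learning. arXiv:2605.14599.

Skalse, J. and Abate, A. (2024). Partial identifiability and misspecification in inverse reinforcement learning. arXiv:2411.15951.

[S] Skalse, J., Farrugia-Roberts, M., Russell, S., Abate, A. and Gleave, A. (2023). Invariance in policy optimisation and partial identifiability in reward learning. *ICML*. arXiv:2203.07475.

van der Laan, L., Kallus, N. and Bibaut, A. (2025). Inverse reinforcement learning with just classification and a few regressions. arXiv:2509.21172.

van der Laan, L., Bibaut, A. and Kallus, N. (2026). Efficient inference for inverse reinforcement learning and dynamic discrete choice models. arXiv:2512.24407.

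von Neumann, J. and Morgenstern, O. (1947). *Theory of Games and Economic Behavior*, 2nd edition. Princeton University Press.

## A. Directory of Results

| Object | What it reveals | Here | In [S] |
|---|---|---|---|
| Boltzmann-rational or MCE policy | $Q$ up to a state function | 3.1 | 3.3 |
| $Q$-functions | $Q$ | 3.2(a) | 3.1 |
| Optimal policies | $\arg\max Q_\star$ | 3.2(b) | 3.2 |
| Trajectory distributions | the policy at visited states | 3.3 | 3.4, 3.5 |
| Trajectory returns | $G$ | 3.4(a) | 3.6 |
| Boltzmann comparisons of trajectories | $G$ up to a constant | 3.4(b) | 3.8 |
| Lottery order | $G$ up to a positive affine map | 3.4(c) | 3.11 |
| Noiseless order of trajectories | the order of $G$ | 3.4(d) | 3.10 |
| Comparisons of fragments | fragment returns, or their order | 3.5 | 3.7, 3.9 |

## B. Proof of the Main Theorem

**Proof of Lemma 2.2(a).** By (2) and (1),

$$
B(Q_1-\Phi)(s,a)=B(Q_1)(s,a)-\Phi(s)+\gamma\,\mathbb E\Phi(S')=\overline{R_1^\Phi}(s,a). \tag{3}
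$$

Since $Q_2$ is the unique solution of $B(Q)=\bar R_2$, it equals $Q_1-\Phi$ if and only if $\bar R_2=\overline{R_1^\Phi}$. At a terminal state this equation reads $0=(\gamma-1)\Phi(s)$, so $\Phi$ is a potential. ∎

**Proof of Theorem 3.1.** Let $Q$ be $Q_\star$ or $Q^{\mathrm H}_\beta$. The two softmax policies agree at $s$ exactly when the positive vectors $e^{\beta Q_1(s,\cdot)}$ and $e^{\beta Q_2(s,\cdot)}$ are proportional. Hence, by Lemma 2.2(a),

$$
\pi_1=\pi_2
\iff Q_2=Q_1-\Phi\ \text{ for some }\Phi
\iff \bar R_2=\overline{R_1^\Phi}\ \text{ for some potential }\Phi .
$$

The last condition says that $R_2$ arises from $R_1$ by a potential shaping followed by an $S'$-redistribution. It includes either transformation alone, so any finite sequence of them preserves the policy. ∎

For completeness, we recall the standard reason why (1) has exactly one solution, which is needed to define the policies. Each backup is monotone and satisfies (2). So $q'-d\le q\le q'+d$ implies $|m_s(q)-m_s(q')|\le d$. The right side of (1) is therefore a $\gamma$-contraction in the supremum norm, and has exactly one fixed point.

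## C. Proofs for the Remaining Results of Sections 2 and 3

The reachable states are closed under possible transitions, so they form an MDP, which we call the *reachable part*. Its possible transitions are exactly the reachable transitions. Equation (1) at a reachable state involves only reachable states. The $Q$-functions and softmax policies of the reachable part are therefore restrictions of the original ones. We extend potentials on the reachable part by zero.

### C.1 Policies and Trajectories

**Proof of Theorem 3.2.** Part (a) is Lemma 2.2(a) with $\Phi=0$.

For (b), we show:

$$
R_2\text{ arises by a general optimality-preserving transformation with }\mathcal O
\iff \mathcal O=\mathcal O_{R_2}. \tag{4}
$$

Given $\Psi$, put $Q(s,a)=\bar R_2(s,a)+\gamma\mathbb E\Psi(S')$. Since each $\mathcal O(s)$ is nonempty, the condition in Definition 2.1 says that $\Psi=\max_aQ$ and $\mathcal O=\arg\max_aQ$. The first equation makes $Q$ a solution of (1) with the maximum backup. Hence $Q=Q_{\star,2}$ and $\mathcal O=\mathcal O_{R_2}$. Conversely, the choice $\Psi=\max_aQ_{\star,2}$ gives $Q=Q_{\star,2}$ and meets the condition with $\mathcal O_{R_2}$.

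Both objects in (b) determine $\mathcal O_R$ and are determined by it. Now apply (4) with $\mathcal O=\mathcal O_{R_1}$. ∎

**Proof of Theorem 3.3.** Two policies have the same trajectory distribution exactly when they agree at every state that the first visits with positive probability. For necessity, condition on being in such a state at a given time. For sufficiency, use induction on the length of a prefix. Together with (4), this proves (b).

For (a), softmax policies visit exactly the reachable states. If the distributions agree, the proof of Theorem 3.1 in the reachable part gives a potential with $\bar R_2=\overline{R_1^\Phi}$ at all reachable states. Start from $R_1^\Phi$, and replace its values on transitions out of reachable states by those of $R_2$. This is an $S'$-redistribution. Replacing the remaining values is a mask of unreachable transitions.

Conversely, shaping and redistribution preserve the policy. A mask of unreachable transitions preserves $\bar R$, and hence the policy, on the reachable part. ∎

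### C.2 Trajectory Evaluation

**Proof of Lemma 2.2(b).** For a bounded function $U$ on possible trajectories, put $B(U)(\xi)=U(\xi)-\gamma U(\xi^+)$, where $\xi^+$ omits the first transition. We have $U=G_2$ exactly when $B(U)(\xi)=R_2(s_0,a_0,s_1)$ for all $\xi$, as the discounted sum of $B(U)$ along $\xi$ telescopes to $U(\xi)$. As in (3),

$$B(G_1-\Phi)(\xi)=R_1^\Phi(s_0,a_0,s_1).$$

Every possible transition begins a possible trajectory, so the equivalence follows. A terminal loop again gives $0=(\gamma-1)\Phi(s)$. ∎

**Proof of Theorem 3.4.** For $c>0$ and $k\in\mathbb R$, we claim that the following are equivalent:

- (I) $G_2=cG_1-k$ on possible initial trajectories;
- (II) $R_2=(cR_1)^\Phi$ on reachable transitions, for some $k$-initial potential $\Phi$.

Put $D=cG_1-G_2$ and work in the reachable part. By Lemma 2.2(b), applied to $cR_1$ and $R_2$, condition (II) says that $D(\xi)$ depends only on the first state of the possible trajectory $\xi$, and equals $k$ when that state is initial. This implies (I).

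For the converse we use a common prefix, as in [S, Lemma B.3]. Given a reachable state $s$, fix a possible initial fragment $\zeta$ of length $n$ ending at $s$. By (I), every possible trajectory $\xi$ from $s$ satisfies $D(\zeta)+\gamma^nD(\xi)=k$. So $D(\xi)$ depends only on $s$, which proves the claim.

Condition (II) describes a scaling, then a shaping, then a mask, and it includes each of these alone. It remains to match each object with (I).

Equality of returns is (I) with $c=1$ and $k=0$, which gives (a). Equality of all log-odds is (I) with $c=1$ and some $k$, which gives (b). Condition (I) preserves both orders, which gives (d) and one direction of (c).

The other direction of (c) is the uniqueness of expected utility (von Neumann and Morgenstern, 1947), which we prove directly. Suppose the lottery orders agree, and consider the points $(G_1(\xi),G_2(\xi))$ in the plane. Among any three trajectories, one with the middle value of $G_1$ ties with a mixture of the other two under $G_1$, and hence under $G_2$. Any three of the points are therefore collinear, so all of them lie on one line. Since $G_1$ and $G_2$ order single trajectories identically, either all the points coincide or the line has finite positive slope. In both cases (I) holds for some $c>0$ and $k$. ∎

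**Proof of Theorem 3.5.** The argument and both examples follow [S]. Returns of possible fragments involve only possible transitions, and positive scaling preserves their order. This gives the asserted invariances.

The log-odds of a possible transition $(s,a,s')$ against a fragment of length zero is $\beta R(s,a,s')$. This completes (a).

For (b), suppose two rewards have the same noiseless order. Comparing fragments of lengths zero and one shows that they order the possible transitions identically and give them the same signs. Once both are masked to zero on impossible transitions, they differ by a zero-preserving monotonic transformation.

To attain the first bound, take one state and two actions $a,b$ with rewards $1$ and $1+\gamma$. Playing $b$ once ties with playing $a$ twice, and playing $a$ beats the empty fragment. Any reward with the same order is therefore a positive multiple of this one.

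To attain the second, take one action and two states, with possible transitions $x\to y$ of reward $1$ and $y\to y$ of reward $0$. The transformations in question keep the first reward positive and the second zero, and these two facts fix the order. ∎

## D. Proof for Section 4

**Proof of Proposition 4.1.** Assume (i), and fix one function $Q_0$ with softmax policy $\pi$. The functions with this softmax policy are exactly those of the form $Q_0-\Phi$. So $R$ explains $\pi$ if and only if, for some $\Phi$,

$$
\bar R=B(Q_0-\Phi)=B(Q_0)+\gamma\,\mathbb E\Phi(S')-\Phi .
$$

These rewards form exactly one class.

Assume (ii), and fix $q$ and $c$. Take two states $x,y$. From either state, let one action $a$ lead to $x$, and let every other action lead to $y$. Fix $b\ne a$, and put

$$Q_1(x,\cdot)=Q_1(y,\cdot)=Q_2(y,\cdot)=q,\qquad Q_2(x,\cdot)=q+c.$$

The rewards $R_i(s,u,s')=B(Q_i)(s,u)$ explain the same policy, so they lie in the same class. Adding up the potentials in a sequence of transformations between them gives a function $\Phi$ with

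$$B(Q_2)-B(Q_1)=\gamma\,\mathbb E\Phi(S')-\Phi.$$

Evaluating at $(y,b)$ gives $\Phi(y)=0$. Evaluating at $(x,b)$ then gives $\Phi(x)=-c$. Finally, evaluating at $(y,a)$ gives $-\gamma\big(m(q+c)-m(q)\big)=-\gamma c$, which is (i). ∎
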